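# Rank Conservation in Nuclear Norm Regularized Least Squares on Grassmannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Nuclear norm regularized least squares can be posed on a Grassmannian manifold by writing $X=UM$, with orthonormal columns in $U$, and eliminating $M$ by singular value thresholding. This paper asks what becomes of the columns that thresholding leaves unused. For the proximal subproblem with data $P$, which is also the denoising problem, we show that the gradient flow never uses them: every singular value of $U^TP$ at or below the threshold is conserved. For generic data and almost every start, the flow returns the soft-thresholded SVD truncated at the rank of the start. The same holds for conjugate gradients with sufficiently small steps, and a two-loop version conserves the rank under restricted isometry and gap conditions. Finally, we show that this failure to optimize can improve estimation. For square matrices of fixed rank in Gaussian noise, with a rank bound proportional to the dimension, the best worst-case asymptotic error per component is $3.627\ldots$ from a random start, against $6$ for global minimizers.

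## 1 Introduction

Low-rank matrix estimation is commonly based on the convex problem

$$\min_{X\in\mathbb R^{m\times n}}\ \tfrac12\|\mathcal A(X)-b\|^2+\mu\|X\|_*, \tag{1}$$

where $\mathcal A$ is linear and $\mu>0$. Proximal methods for (1) apply singular value thresholding (SVT) [5] to a large matrix at each iteration. Factorization methods avoid this cost by imposing a rank bound $d$.

One class of factorization methods writes $X=LR^T$ and penalizes the Frobenius norms of the factors. Under suitable restricted isometry conditions, its second-order critical points solve (1) whenever (1) has a solution of sufficiently low rank; see McRae and Zhang [16] for sharp results. A second class writes $X=UM$ with $U^TU=I_d$, so that $\|X\|_*=\|M\|_*$ [13]. Liu, Shang, Cheng and Cheng [14] linearize the loss, eliminate $M$ in the manner of [4], and run conjugate gradients (CG) on the resulting Grassmannian function

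$$f(U)=\min_{M\in\mathbb R^{d\times n}}\ \mu\|M\|_*+\tfrac12\|UM-P\|_F^2 . \tag{2}$$

They establish that accumulation points are critical. In their method $d$ is only an upper bound, and the penalty is meant to select the rank.

We ask which rank is actually selected. Our answer is that **the starting subspace selects it**. We prove this for every trajectory of the gradient flow of (2) (Theorem 2). We also prove it for CG started off the threshold, under a step bound independent of $m,n,d$ (Theorem 6). We then identify the limit from almost every start, for generic data and, in the case of CG, a smaller data-dependent step (Theorem 7). For low-rank data and large $d$, a random start shrinks singular values by $\mu$ but discards those below about $\mu\sqrt{m/d}$. Section 4 extends rank conservation to nearly isometric measurements. Section 5 computes the asymptotic error in the spiked Gaussian model and its optimal tuning.

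Several earlier results are related. For $\mu=0$, the flow is the classical Rayleigh quotient flow [9]. Gradient flows of linear networks also preserve rank [2], but their rank-deficient starts form a null set, whereas here the ranks have open basins. Parametrizations by a subspace are known to be able to create local minima at rank-deficient points of smooth problems [12]; see also [17]. The truncated thresholding operator is used deliberately in [15], and spiked matrices under random projection are studied in [19]. To our knowledge, the conservation law for (2), the resulting description of its basins, and the error formula are new.

## 2 Background

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Let $\mathcal N_{m,d}=\{U\in\mathbb R^{m\times d}:U^TU=I\}$, where $d\le m$. "Almost every" and "random" refer to its uniform measure. Let $P=\sum_i\sigma_ip_iq_i^T$ be an SVD, with $\sigma_1\ge\sigma_2\ge\cdots$ padded by zeros. If $\sigma_k>\max\{\mu,\sigma_{k+1}\}$, we put

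$$S_k(P)=\sum_{i\le k}(\sigma_i-\mu)p_iq_i^T,$$

and we put $S_0(P)=0$.

### 2.1 Objective Function on the Grassmannian

The minimizer in (2) is $M_U=\mathrm{SVT}_\mu(U^TP)$, where $\mathrm{SVT}_\mu$ replaces each singular value $\sigma$ by $(\sigma-\mu)_+$ [5]. Substitution gives $f=\frac12\|P\|^2-F$, with

$$F(U)=\tfrac12\sum_i\big(\sigma_i(U^TP)-\mu\big)_+^2 .$$

This is half the squared distance from $U^TP$ to the spectral ball of radius $\mu$. Hence $F$ is $C^1$ on $\mathbb R^{m\times d}$, with $\nabla F(U)=PM_U^T$, and $\mathrm{SVT}_\mu$ is nonexpansive.

**Definition 1. Ritz values:** Let $A=PP^T$ and $\Theta=U^TAU$. The eigenvalues $\theta_1\ge\dots\ge\theta_d$ of $\Theta$ are the Ritz values of $U$. If $a_i$ are corresponding orthonormal eigenvectors, the $Ua_i$ are its Ritz vectors. A Ritz value or vector is *active* if $\theta_i>\mu^2$. The number of active values is $k(U)=\operatorname{rank}M_U$.

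Put $R=(I-UU^T)AU$. Let $h(\theta)=1-\mu/\sqrt\theta$ for $\theta>\mu^2$, and $h(\theta)=0$ otherwise. Then $M_U=h(\Theta)U^TP$, and the negative Riemannian gradient of $f$ is

$$G(U)=(I-UU^T)PM_U^T=R\,h(\Theta). \tag{3}$$

Interlacing gives $\theta_i\le\sigma_i^2$. Thus a global minimizer of $f$ keeps the leading $\min\{d,\#\{i:\sigma_i>\mu\}\}$ components of $\mathrm{SVT}_\mu(P)$.

**Definition 2. Margin:** For $0<\gamma\le1$, let $\mathcal O_{k,\gamma}$ be the open set of $U\in\mathcal N_{m,d}$ with $k(U)=k$ and $|\theta_i-\mu^2|>\gamma$ for all $i$.

### 2.2 Descent Schemes

The *flow* is the solution of $\dot U=G(U)$. Its discrete counterpart is the CG iteration of [14] with $P$ held fixed, listed in Algorithm 1. Here $G_j=G(U_j)$, and $\mathrm{qf}$ is the Q factor of the QR factorization with positive diagonal.

**Algorithm 1** Grassmannian CG for (2)

> **Input:** $U_0$ and a trial step $t$. Set $\xi_0=G_0$. For $j=0,1,\dots$:
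>
> 1. Set $U_{j+1}=\mathrm{qf}(U_j+t_j\xi_j)$, with $t_j$ found by Armijo backtracking from $t$, with constant at most $1/2$.
> 2. Set $\beta_{j+1}=\langle G_{j+1},G_{j+1}-G_j\rangle_+/\|G_j\|^2$, or $0$ if $G_j=0$.
> 3. Set $\xi_{j+1}=G_{j+1}+\beta_{j+1}(I-U_{j+1}U_{j+1}^T)\xi_j$.

Since $F$ is $C^1$ and semialgebraic, it satisfies the Łojasiewicz inequality on the compact manifold $\mathcal N_{m,d}$. We use two standard consequences [1, 10, 18]. First, the flow converges to a critical point. Second, so does any sequence that stops when $G_j=0$, has $G_j\to0$, and satisfies, for some $c>0$,

$$F(U_{j+1})-F(U_j)\ge c\,\|G_j\|\,\|U_{j+1}-U_j\|. \tag{4}$$

## 3 Rank Conservation

### 3.1 Conserved Quantities

The starting point is that different Ritz values have orthogonal gradients, which we state in a form that allows multiplicities.

**Lemma 1.** *For $\psi\in C^1(\mathbb R)$ and $\Psi(U)=\operatorname{tr}\psi(U^TAU)$,*

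$$\langle\nabla\Psi,G\rangle=2\sum_i\psi'(\theta_i)\,h(\theta_i)\,\|Ra_i\|^2 .$$

*Proof.* We have $\nabla\Psi=2AU\psi'(\Theta)$ and $U^TAR=R^TR$. By (3), the inner product is $2\operatorname{tr}(\psi'(\Theta)R^TR\,h(\Theta))$. Evaluate the trace in the basis $a_i$. □

**Theorem 2.** *Along every trajectory of the flow:*

*(I) each $\theta_i$ is nondecreasing;*

*(II) each $\theta_i$ that starts at or below $\mu^2$ is constant.*

*In particular, $\operatorname{rank}M_U=k(U_0)$ at all times and in the limit.*

*Proof.* By Lemma 1, $\Psi$ is nondecreasing whenever $\psi$ is. Approximating the indicator of $(\lambda,\infty)$ shows that the number of Ritz values above any $\lambda$ cannot decrease. This is (I).

Fix $\lambda\le\mu^2$. Since $h$ is Lipschitz and vanishes up to $\mu^2$, we can write $h(\theta)=(\theta-\lambda)h_\lambda(\theta)$ with $h_\lambda$ bounded and measurable. Put $N=\Theta-\lambda I$ and $B=R^TR\,h_\lambda(\Theta)$. Then

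$$\dot N=R^TR\,h(\Theta)+h(\Theta)R^TR=BN+NB^T .$$

Hence $N(s)=Z(s)N(0)Z(s)^T$, where $\dot Z=BZ$ and $Z(0)=I$. As $Z(s)$ is invertible, the inertia of $\Theta-\lambda I$ is constant. This holds for every $\lambda\le\mu^2$, which gives (II). □

The proof also applies to a continuous time-dependent penalty $\mu(s)\ge\mu$. Continuation from a larger penalty therefore activates no further column. One half of the conservation law survives arbitrary gradient steps.

**Lemma 3.** *For every $t\in\mathbb R$, $k(\mathrm{qf}(U+tG(U)))\le k(U)$.*

*Proof.* By (3), $G(U)a_i=0$ for inactive $i$. The new subspace thus contains all inactive Ritz vectors of $U$. They span a space of dimension $d-k(U)$ on which the Rayleigh quotient of $A$ is at most $\mu^2$. Apply the Courant–Fischer theorem. □

### 3.2 Critical Points

By (3), $U$ is critical exactly when its active Ritz vectors are eigenvectors of $A$. We call a critical point *dominant* if its active Ritz values are $\sigma_1^2,\dots,\sigma_k^2$, where $k=k(U)$. If also $\sigma_k>\sigma_{k+1}$ or $k=0$, then $UM_U=Uh(\Theta)U^TP=S_k(P)$.

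**Lemma 4.** *Let $U$ be a critical point with no Ritz value equal to $\mu^2$. If $U$ is dominant, it is a local minimizer of $f$. Otherwise the Hessian of $F$ at $U$ has a positive eigenvalue.*

*Proof.* Near $U$ there are exactly $k$ active values, and $F$ is smooth. In the dominant case, interlacing shows that $F$ is locally maximal.

Otherwise $A$ has a unit eigenvector $e$, orthogonal to the active Ritz vectors, with eigenvalue $\lambda>\theta_k$. In the Ritz basis, replace $Ua_k$ by $\cos\varphi\,Ua_k+\sin\varphi\,e$ and orthonormalize. For small $\varphi$ this gives a smooth curve of subspaces. Each contains a $k$-dimensional subspace with Ritz values $\theta_1,\dots,\theta_{k-1}$ and $\theta_k+(\lambda-\theta_k)\sin^2\varphi$. By interlacing, $F\ge F(U)+c\varphi^2$ along the curve for some $c>0$. Since $U$ is critical, the Hessian is positive in this direction. □

### 3.3 Conjugate Gradient Iteration

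Momentum can move the inactive Ritz vectors, so Lemma 3 does not apply to CG. We instead bound the total drift by the decrease of the objective. In this subsection and the next, we rescale $P$ and $\mu$ so that $\|P\|_2\le1$.

**Lemma 5.** *Let $\Phi$ be invariant under right multiplication by orthogonal matrices. Suppose that on $\{\|U\|_2\le1\}$ its gradient is $L$-Lipschitz and satisfies $\|\nabla\Phi\|_2\le L$. Then $\operatorname{grad}\Phi=(I-UU^T)\nabla\Phi$ is $3L$-Lipschitz on $\mathcal N_{m,d}$. Moreover, if $U\in\mathcal N_{m,d}$, $U^T\eta=0$ and $U_+=\mathrm{qf}(U+\eta)$, then*

$$\|U_+-U\|\le2\|\eta\|,\qquad |\Phi(U_+)-\Phi(U)-\langle\operatorname{grad}\Phi(U),\eta\rangle|\le L\|\eta\|^2 .$$

*Proof.* The first claim follows from $\|UU^T-U'U'^T\|\le2\|U-U'\|$.

Write $U+\eta=U_+T$, where $T$ is the Cholesky factor of $I+\eta^T\eta$. Its diagonal entries are at least one, so $\|T-I\|^2=\|\eta\|^2+2(d-\operatorname{tr}T)\le\|\eta\|^2$. Hence $\|U_+-U\|\le2\|\eta\|$.

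By invariance, $\Phi(U_+)=\Phi(\tilde U)$ for $\tilde U=(U+\eta)(I+\eta^T\eta)^{-1/2}$. We have

$$\|\tilde U-U\|^2=2\operatorname{tr}\big(I-(I+\eta^T\eta)^{-1/2}\big)\le\|\eta\|^2,$$

$$\|\tilde U-U-\eta\|_*=\operatorname{tr}\big((I+\eta^T\eta)^{1/2}-I\big)\le\tfrac12\|\eta\|^2 .$$

Taylor's formula between $U$ and $\tilde U$ gives the last claim. □

The function $F$ satisfies Lemma 5 with $L=1$. Also, $\|G(U)\|^2\le k(U)$ and $F(U)\le k(U)/2$.

**Theorem 6.** *There is an absolute constant $c_0>0$ with the following property. Let $\|P\|_2\le1$, $k\ge1$, $U_0\in\mathcal O_{k,\gamma}$ and $t\le c_0\gamma^2/k$. Then Algorithm 1 accepts the trial step at every iteration. Its iterates stay in $\mathcal O_{k,\gamma/2}$ and converge to a critical point with exactly $k$ active values.*

*Proof.* Take $c_0\le1/40$. We first show by induction that

$$\|\xi_j-G_j\|\le\tfrac14\|G_j\|,\qquad 0\le\beta_j\le\tfrac12, \tag{5}$$

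where $\beta_0=0$. Given (5) at $j$, we have $\langle G_j,\xi_j\rangle\ge\frac34\|G_j\|^2\ge\frac{12}{25}\|\xi_j\|^2$. By Lemma 5, the trial step gives

$$F(U_{j+1})-F(U_j)\ge\tfrac34t\langle G_j,\xi_j\rangle\ge\tfrac13t\|\xi_j\|^2, \tag{6}$$

so it is accepted. Lemma 5 also gives

$$\|G_{j+1}-G_j\|\le6t\|\xi_j\|\le8t\|G_j\|. \tag{7}$$

Thus $\beta_{j+1}\le8t(1+8t)\le\frac12$ and $\beta_{j+1}\|\xi_j\|\le10t\|G_{j+1}\|$. This proves (5) at $j+1$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and is nonincreasing on $[0,\infty)$. Define $\Psi$ as in Lemma 1, with $\psi(\theta)=\chi((\theta-\mu^2)/\gamma)$. Then $\Psi(U_0)=0$, and $\langle\operatorname{grad}\Psi,G\rangle\le0$ everywhere.

A Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. Hence $\Psi$ satisfies Lemma 5 with $L=C_0/\gamma^2$, where $C_0$ is absolute.

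Put $c_j'=\langle\operatorname{grad}\Psi(U_j),\xi_j\rangle$. Then $c_0'\le0$, and

$$c_j'\le\beta_j\langle\operatorname{grad}\Psi(U_j),\xi_{j-1}\rangle\le\beta_j\big(c_{j-1}'+6Lt\|\xi_{j-1}\|^2\big).$$

Using $\beta_j\le\frac12$ and summing, we obtain $\sum_{j<J}(c_j')_+\le6Lt\sum_{j<J}\|\xi_j\|^2$. Lemma 5 and (6) now give, for every $J$,

$$\Psi(U_J)\le7Lt^2\sum_{j<J}\|\xi_j\|^2\le21Lt\,F(U_J). \tag{8}$$

Suppose $U_{J-1}\in\mathcal O_{k,\gamma/2}$. In the next step each Ritz value moves by at most $2\|U_J-U_{J-1}\|\le5t\sqrt k<\gamma/2$, if $c_0$ is small. Hence $k(U_J)=k$, and (8) gives $\Psi(U_J)\le11C_0c_0<1$. No Ritz value of $U_J$ can then lie within $\gamma/2$ of $\mu^2$, so $U_J\in\mathcal O_{k,\gamma/2}$.

Finally, (5), (6) and Lemma 5 imply $G_j\to0$ and (4). The iterates therefore converge, and the margin preserves $k$ in the limit. □

### 3.4 Convergence Analysis

It remains to exclude saddle points. The usual stable manifold argument [11] requires a smooth iteration map, and the coefficient $\beta_j$ is not smooth. We therefore compare two runs directly and apply the classical invariant cone argument.

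**Theorem 7.** *Let $\|P\|_2\le1$, and suppose that $k=0$ or $\sigma_k>\sigma_{k+1}$.*

*(I) For almost every $U_0\in\mathcal O_{k,\gamma}$, the flow converges to a local minimizer $U$ of $f$ with $UM_U=S_k(P)$.*

*(II) There is $t_1=t_1(P,\mu,d,\gamma)>0$ such that, for each $t\le t_1$, the same holds for Algorithm 1.*

*Proof.* Nothing moves if $k=0$, so let $k\ge1$. By Theorems 2 and 6, all runs converge within the compact set $\mathcal K=\overline{\mathcal O_{k,\gamma/2}}$. By Lemma 4, it suffices to show that non-dominant limits arise from a null set of starts.

On $\mathcal K$, the map $G$ agrees with a smooth compactly supported map on $\mathbb R^{m\times d}$, which we also call $G$. Below, $C$ denotes constants independent of $t$, $j$ and the starts, and $t$ is sufficiently small.

*Step 1: comparison of two runs.* For two runs from $\mathcal O_{k,\gamma}$, put $\Delta_j=U_j-U_j'$. We claim that

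$$\|\Delta_{j+1}-\Delta_j-t(G_j-G_j')\|\le Ct^2\|\Delta_j\|. \tag{9}$$

For the flow sampled at multiples of $t$, this follows from smooth dependence on the initial point.

For CG, put $\zeta_j=\xi_j-G_j$. The Cholesky formula in Lemma 5 gives $U_{j+1}=U_j+t\xi_j+t^2E(t,U_j,\xi_j)$ with $E$ smooth. It therefore suffices to prove $\|\zeta_j-\zeta_j'\|\le Ct\|\Delta_j\|$. This is trivial for $j=0$.

Assume the weaker bound $\|\zeta_j-\zeta_j'\|\le\|\Delta_j\|$, and set

$$v_j=\frac{U_{j+1}-U_j}{t},\qquad z_j=\frac{G_{j+1}-G_j}{t}=\int_0^1DG(U_j+stv_j)[v_j]\,ds .$$

Each of $G_j,\xi_j,v_j,z_j$ is bounded and differs between the runs by at most $C\|\Delta_j\|$. In particular, $\|\Delta_{j+1}-\Delta_j\|\le Ct\|\Delta_j\|$. Moreover,

$$\zeta_{j+1}=t(I-U_{j+1}U_{j+1}^T)\Lambda(G_j,z_j,\xi_j),\qquad \Lambda(g,z,\xi)=\frac{\langle g+tz,z\rangle_+}{\|g\|^2}\,\xi,$$

with $\Lambda(0)=0$. By (5) and (7), the arguments lie in the cone $\|z\|\le8\|g\|$, $\|\xi\|\le2\|g\|$. The map $\Lambda$ is positively homogeneous of degree one, and is bounded and Lipschitz on the intersection of this cone with the unit sphere. It is therefore Lipschitz on the cone, uniformly in $t\le1$.

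Hence $\|\zeta_{j+1}-\zeta_{j+1}'\|\le Ct\|\Delta_{j+1}\|$. For small $t$ this closes the induction and proves (9). It follows that each map $U_0\mapsto U_J$ is bi-Lipschitz, so it pulls null sets back to null sets.

*Step 2: runs near a saddle.* At critical points the active Ritz values range over a finite set. The non-dominant critical points in $\mathcal K$ thus form a compact set. By Lemma 4, the largest Hessian eigenvalue of $F$ is at least some $\nu>0$ throughout this set.

Fix such a point, with tangent space $\mathcal T$, orthogonal projection $\pi$ onto $\mathcal T$, and Hessian $H$. Since $\dim\mathcal T\le md$, some interval $(a,a+\omega)\subset(0,\nu)$ with $\omega=\nu/(md)$ contains no eigenvalue of $H$. Split $\mathcal T=\mathcal T^+\oplus\mathcal T^-$ at this gap, where $\mathcal T^+\ne0$ corresponds to the larger eigenvalues.

Choose a neighborhood $\mathcal B$ of the point, depending on $t$, on which $\pi$ is a chart and

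$$\|G(U)-G(U')-H\pi(U-U')\|\le t\|U-U'\|\le2t\|\pi(U-U')\| .$$

While both runs lie in $\mathcal B$, (9) shows that $D_j=\pi\Delta_j$ satisfies

$$\|D_{j+1}-(I+tH)D_j\|\le Ct^2\|D_j\| .$$

If $\|D_j^+\|\ge\|D_j^-\|$, then

$$\|D_{j+1}^+\|\ge(1+ta+t\omega-Ct^2)\|D_j^+\|,\qquad \|D_{j+1}^-\|\le(1+ta+Ct^2)\|D_j^+\| .$$

For $2Ct<\omega$, the inequality $\|D^+\|\ge\|D^-\|$ persists and $D^+$ grows geometrically. Two distinct runs that stay in $\mathcal B$ from time $J$ on must therefore satisfy $\|D_J^+\|<\|D_J^-\|$.

The points $\pi U_J$ of all such runs lie on a Lipschitz graph over $\mathcal T^-$, which is a null set. By Step 1, their starts form a null set. Take the union over $J$ and over a finite cover by neighborhoods $\mathcal B$. □

Suppose $\mu$ is not a singular value of $P$. The analytic function $\det(\Theta-\mu^2I)$ is then nonzero at invariant subspaces of $A$, and hence almost everywhere on the Grassmannian. If, in addition, the singular values above $\mu$ are distinct, Theorem 7 shows that for almost every start the flow returns

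$$\widehat X=S_k(P),\qquad k=\#\{i:\sigma_i(U_0^TP)>\mu\}. \tag{10}$$

For almost every start, Algorithm 1 also returns (10) for all sufficiently small $t$ in any fixed sequence tending to zero.

**Corollary 8.** *Let $P$ have rank $r$ and distinct nonzero singular values, none equal to $\mu$, and let $U_0$ be random. Fix $r$ and $\epsilon>0$. With probability tending to one as $d\to\infty$, uniformly in $P$ and $m\ge d$, the output (10) retains every component with $\sigma_i>(1+\epsilon)\mu\sqrt{m/d}$ and none with $\sigma_i<(1-\epsilon)\mu\sqrt{m/d}$.*

*Proof.* The matrix $U_0^T[p_1,\dots,p_r]$ has the law of $\Gamma_1(\Gamma^T\Gamma)^{-1/2}$, where $\Gamma$ is an $m\times r$ standard Gaussian matrix and $\Gamma_1$ consists of its first $d$ rows. Both $\Gamma_1^T\Gamma_1/d$ and $\Gamma^T\Gamma/m$ tend to $I_r$. Hence $\sigma_i(U_0^TP)=(1+o(1))\sqrt{d/m}\,\sigma_i$. □

At a fixed ratio $\sigma_1/\mu>1$, even a rank-one solution thus requires $d$ proportional to $m$ to be found reliably from a random start.

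## 4 Extension to General Measurements

For problem (1), put $Y=\mathcal A^*b$ and $\mathcal E=I-\mathcal A^*\mathcal A$. Linearizing at $X_j$ with unit proximal parameter gives (2) with $P_j=Y+\mathcal E(X_j)$. We consider the two-loop method that starts from $X_0=0$, takes $U_{j+1}$ to be the limit of the flow for $P_j$ started at $U_j$, and sets

$$X_{j+1}=U_{j+1}\mathrm{SVT}_\mu(U_{j+1}^TP_j).$$

Let $\varepsilon$ be the rank-two restricted isometry constant of $\mathcal A$, so that $|\langle\mathcal E(H),H\rangle|\le\varepsilon\|H\|^2$ whenever $\operatorname{rank}H\le2$. Polarization on rank-one matrices gives

$$\|\mathcal E(H)\|_2\le\varepsilon\|H\|_*\quad\text{for all }H. \tag{11}$$

**Theorem 9.** *Let $\|Y\|_2\le1$, $1\le k<d$, $\sigma_k(Y)-\sigma_{k+1}(Y)\ge\gamma>0$ and $\varepsilon\le\gamma/(44k)$. For almost every $U_0$ with*

$$\sigma_k(U_0^TY)>\mu+\gamma,\qquad\sigma_{k+1}(U_0^TY)<\mu-\gamma,$$

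*all $X_j$ with $j\ge1$ have rank $k$, and they converge to a matrix $X_\infty$ of rank $k$ with*

$$\|X_\infty-S_k(Y)\|_2\le44k\varepsilon/\gamma .$$

*If $\sigma_{k+1}(Y)>\mu+\gamma$, then $X_\infty$ does not solve (1).*

*Proof.* We first show that, for $P,P'$ within spectral distance $\gamma/4$ of $Y$,

$$\|S_k(P)-S_k(P')\|_2\le(11/\gamma)\|P-P'\|_2 . \tag{12}$$

Let $\Pi$ project onto the top $k$ eigenvectors of $\tilde P=\begin{pmatrix}0&P\\P^T&0\end{pmatrix}$, and define $\Pi'$ likewise. Then $S_k(P)$ is twice the upper right block of $(\tilde P-\mu I)\Pi$. The $\sin\Theta$ theorem [7], with separation $\gamma/2$, gives $\|\Pi-\Pi'\|_2\le2\|P-P'\|_2/\gamma$. Since $\|\tilde P-\mu I\|_2\le9/4$ and $\gamma\le1$, (12) follows.

Put $\epsilon=2k\varepsilon\le\gamma/22$. Consider the auxiliary recursion $\bar P_0=Y$, $\bar P_{j+1}=Y+\mathcal E(S_k(\bar P_j))$. By (11), (12) and induction,

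$$\|\bar P_{j+1}-\bar P_j\|_2\le2^{-j}\epsilon .$$

This sequence therefore converges and has total variation at most $2\epsilon$.

We show by induction on $j\ge1$ that $P_{j-1}=\bar P_{j-1}$, that $U_j$ is dominant for $P_{j-1}$ with $k$ active values, and that

$$\sigma_{k+1}(U_j^TP_{j-1})<\mu-\gamma+\sum_{i<j-1}\|P_{i+1}-P_i\|_2 .$$

Theorems 2 and 7 give the case $j=1$. If the claim holds at $j$, then $P_j=\bar P_j$, and Weyl's inequality gives

$$\sigma_{k+1}(U_j^TP_j)<\mu-\gamma+\sum_{i<j}\|P_{i+1}-P_i\|_2<\mu,$$

$$\sigma_k(U_j^TP_j)\ge\sigma_k(Y)-3\epsilon>\max\{\mu,\sigma_{k+1}(P_j)\}.$$

By Theorem 2, the flow preserves the first singular value displayed and does not decrease the second. Its limit is critical and has $k$ active values, all above $\sigma_{k+1}(P_j)^2$. It is therefore dominant, which completes the induction.

Thus $X_\infty=S_k(P_\infty)$ with $P_\infty=Y+\mathcal E(X_\infty)$ and $\|P_\infty-Y\|_2\le2\epsilon$. The error bound follows from (12). A solution of (1) must satisfy $X=\mathrm{SVT}_\mu(Y+\mathcal E(X))$, and this fails at $X_\infty$ when $\sigma_{k+1}(P_\infty)>\mu$. □

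## 5 Statistical Results

In (10), the rank is chosen from the sketch $U_0^TP$, while the retained components are estimated from all of $P$. The penalty therefore has to exceed only the noise level of the sketch, which reduces the shrinkage bias. We quantify this in the framework of Gavish and Donoho [8].

### 5.1 Asymptotic Error

Let $Y=X^\natural+W/\sqrt m$, where $W$ has independent standard Gaussian entries and $X^\natural$ has fixed nonzero singular values $x_1>\dots>x_r$. Suppose that

$$n/m\to\alpha\in(0,1],\qquad d/m\to\delta\in(0,1].$$

Let $\widehat X$ be the output (10) for $P=Y$ and an independent random $U_0$. All limits below are in probability.

We use the following result [3]. Suppose the noise matrix has $(a+o(1))m$ rows and $(a'+o(1))m$ columns, where $a,a'>0$, and the signal singular values converge to distinct $x_1>\dots>x_r>0$. If $x_i^4>aa'$, the $i$-th observed singular triple satisfies

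$$\sigma_i\to y_{a,a'}(x_i):=\frac{\sqrt{(a+x_i^2)(a'+x_i^2)}}{x_i},\qquad p_i^TX^\natural q_i\to\frac{x_i^4-aa'}{x_i^2\,y_{a,a'}(x_i)}. \tag{13}$$

Every other singular value of fixed index tends to $\sqrt a+\sqrt{a'}$.

For $\mu>\sqrt\delta+\sqrt\alpha$, let $x_*$ be the unique root above $(\alpha/\delta)^{1/4}$ of

$$(1+x^2)(\alpha+\delta x^2)=\mu^2x^2 .$$

Writing $y=y_{1,\alpha}(x)$, define

$$\ell(x)=1+\alpha+\mu^2+\frac{3\alpha}{x^2}-\frac{2\mu}{y}\Big(1+\alpha+\frac{2\alpha}{x^2}\Big).$$

**Lemma 10.** *If $\mu>\sqrt\delta+\sqrt\alpha$ and no $x_i$ equals $x_*$, then*

$$\|\widehat X-X^\natural\|^2\to\sum_{x_i>x_*}\ell(x_i)+\sum_{x_i<x_*}x_i^2 . \tag{14}$$

*If $\mu<\sqrt\delta+\sqrt\alpha$, the error tends to infinity.*

*Proof.* Given $U_0$, the matrix $U_0^TW$ is standard Gaussian of size $d\times n$. As in Corollary 8, $\sigma_i(U_0^TX^\natural)\to\sqrt\delta\,x_i$. Apply (13) to $U_0^TY$, noting that

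$$y_{\delta,\alpha}(\sqrt\delta x)^2=(1+x^2)(\alpha+\delta x^2)/x^2$$

is increasing above $(\alpha/\delta)^{1/4}$. In the first case, $k(U_0)=\#\{i:x_i>x_*\}$ with probability tending to one.

Since $x_*>\alpha^{1/4}$, (13) also applies to the retained components of $Y$. Expanding $\|S_k(Y)-X^\natural\|^2$, a discarded component contributes $x^2$, and a retained one contributes

$$x^2+(y-\mu)^2-2(y-\mu)\frac{x^4-\alpha}{x^2y}.$$

This equals $\ell(x)$, because $y^2=x^2+1+\alpha+\alpha/x^2$.

In the second case $k(U_0)\to\infty$. Each singular value of $\widehat X$ of fixed index is at least $1+\sqrt\alpha-\mu-o(1)$, and $1+\sqrt\alpha-\mu>0$. Hence $\|\widehat X\|\to\infty$. □

The limit (14) also holds for the method of Section 4 with $N$ Gaussian measurements, whenever $N/m\to\infty$. Let the measurement matrices have independent $\mathsf N(0,1/N)$ entries, and let $b=\mathcal A(X^\natural)+w$ with independent noise $w\sim\mathsf N(0,I/m)$. Then $\varepsilon\to0$ by [6]. Conditioning on $w$ shows that $\mathcal A^*w=\|w\|W/\sqrt N$ with $W$ standard Gaussian. By (11), $\mathcal A^*b$ is within $o(1)$ of $X^\natural+W/\sqrt m$ in spectral norm. After rescaling, Theorem 9 and (12) apply with fixed $\gamma$ and give (14). If $k(U_0)=0$, the iterates simply remain zero.

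### 5.2 Optimal Tuning

Define the *worst-case error* as the supremum, over $r$ and the signals allowed in Lemma 10, of the limiting squared error divided by $r$. We exclude the boundary tunings at which $\mu$ equals the relevant noise edge.

**Theorem 11.** *Let $\rho_\alpha$ be the unique positive root of*

$$\rho=1+\alpha+\alpha(1+1/\rho)^2 .$$

*(I) The infimum over $(\delta,\mu)$ of the worst-case error of $\widehat X$ is $\rho_\alpha$. It is approached at $\delta=\alpha/\rho_\alpha^2$ as $\mu\downarrow\sqrt\alpha\,(1+1/\rho_\alpha)$.*

*(II) For every $\delta\in(0,1]$ and $\mu\ne1+\sqrt\alpha$, global minimizers of (2) have worst-case error at least $2(1+\alpha+\sqrt\alpha)$, which exceeds $\rho_\alpha$.*

*Proof.* (I) By Lemma 10, we may assume $\mu>\sqrt\delta+\sqrt\alpha$. Taking $r=1$ and letting $x\uparrow x_*$ or $x\to\infty$ shows that the worst-case error is at least

$$\max\{x_*^2,\ 1+\alpha+\mu^2\}. \tag{15}$$

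Put $u=\sqrt{\alpha/\delta}$. Then $x_*^2>u$ and $\mu^2>\alpha(1+1/u)^2$. If $u\ge\rho_\alpha$, the first term in (15) exceeds $\rho_\alpha$. Otherwise the second does.

At the stated tuning, both terms tend to $\rho_\alpha$. It remains to show that $\ell(x)\le1+\alpha+\mu^2$ for $x>x_*$. Here $x^2>\rho_\alpha>1+2\alpha$, so $y^2\le2x^2$. Also $\mu>\sqrt\alpha$, and

$$3\sqrt\alpha\,y\le3\sqrt{2\alpha}\,x\le2x^2+\tfrac94\alpha\le2\big((1+\alpha)x^2+2\alpha\big).$$

Multiplying by $\sqrt\alpha/(x^2y)$ gives the required inequality.

(II) If $\mu<1+\sqrt\alpha$, a global minimizer retains an unbounded number of components, and its error diverges as in Lemma 10. If $\mu>1+\sqrt\alpha$, take $r=1$ and $x$ large. The minimizer then gives $S_1(Y)$, whose limiting error $\ell(x)$ tends to $1+\alpha+\mu^2>2(1+\alpha+\sqrt\alpha)$.

Finally, $\rho_\alpha>\sqrt\alpha$ gives $\rho_\alpha<1+\alpha+(1+\sqrt\alpha)^2=2(1+\alpha+\sqrt\alpha)$. □

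For square matrices, $\rho_1=3.627\ldots$ is the real root of $\rho^3=3\rho^2+2\rho+1$, with $d\approx0.076\,m$ and $\mu\approx1.276$. This tuning does not depend on $r$. At the same parameters, the global minimizer has divergent error. Table 1 compares the result with the values in [8]. For tall matrices, $\rho_\alpha=1+5\alpha+O(\alpha^2)$, so the gain over global minimization approaches a factor of two.

**Table 1:** Worst-case asymptotic error per component for square matrices.

| Estimator | Error |
|---|---|
| Nuclear norm minimization, best $\mu$ [8] | 6 |
| Truncated SVD at the true rank [8] | 5 |
| **Grassmannian flow from a random start, best tuning** | **3.627…** |
| Optimal hard threshold [8] | 3 |
| Optimal singular value shrinkage [8] | 2 |

## 6 Conclusions

We showed that the gradient flow of the thresholded Grassmannian objective conserves its inactive Ritz values, and that CG with small steps conserves the rank. For generic data, a random start leads to a soft-thresholded SVD whose rank is chosen by a random sketch. In the spiked Gaussian model, with $d$ proportional to $m$ and suitable tuning, these local minimizers have smaller worst-case error than the global ones, although they do not match optimal shrinkage. Our results do not cover CG with large steps, entrywise sampling, or updating the linearization after every CG step. Whether rank conservation persists in those settings remains open.
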